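# The Optimal Entrywise Exponent for Linear Monotone Variational Inequalities Is √3 − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

When the operator of a monotone variational inequality is a matrix, each of its $m$ nonzero entries can be treated as one component of a finite sum. Diakonikolas showed that this gives a runtime whose leading term is the quasi-norm $\|\lambda\|_{1/2}$ of the vector of entry magnitudes, with no explicit dependence on $m$. We ask how far the exponent $1/2$ can be raised. We give a randomized method that solves the problem with a separable $\gamma$-strongly convex regularizer in $O((m+\|\lambda\|_{p}/\gamma)\log(1/\epsilon))$ operations, where $p=\sqrt3-1$. The bound also holds when the entries are linear maps accessed through products, and in that model we prove that no randomized algorithm has a larger exponent. For every larger $p$ we determine the optimal power of $m$ that must accompany $\|\lambda\|_p$. In particular, the factors $m^{1/3}\|\lambda\|_1$ and $m^{3/4}\|\lambda\|_2$ are attainable and optimal.

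## 1 Introduction

Bilinear games, linear programs and many regression problems are variational inequalities with a linear monotone operator and a separable regularizer. First-order methods for them differ in how much of the matrix they use in one step. Classical methods use all of it, coordinate methods use a row or a column, and entrywise methods use individual entries. Finer access lets a method spend its time on the entries that matter most.

Diakonikolas [12] gave a clean expression of this benefit. Her method for finite sums has complexity proportional to $\|\lambda\|_{1/2}$, where $\lambda$ lists the Lipschitz constants of the components. For least absolute deviation, she takes one component per entry of the data matrix. An iteration then takes constant time, and the leading term of the runtime depends on the matrix only through the list of its entry magnitudes. For general finite sums, she asks whether the exponent $1/2$ can be replaced by $2/3$ or even by $1$.

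Matrix entries are special components: each reads one variable and writes to one variable, and no two share both. In [12], this structure makes the iterations cheap but does not reduce their number. This leads to our question.

> What is the largest $p$ for which the entrywise cost can be bounded by $\|\lambda\|_p$, however the entries are arranged?

The answer is $p=\sqrt3-1\approx0.732$, strictly between the two exponents proposed in [12].

### 1.1 Problem Setup

Write $x=(x_1,\dots,x_n)$, where each block $x_i$ lies in a Euclidean space. Let $A=(A_{ij})$ be a monotone block matrix, meaning that $\langle Ax,x\rangle\ge0$ for all $x$. Let $g(x)=\sum_i g_i(x_i)$, where each $g_i$ is proper, closed and $\gamma$-strongly convex for some $\gamma\ge0$. Define

$$\mathrm{Gap}(x,u)=\langle Au,x-u\rangle+g(x)-g(u).$$

The generalized Minty variational inequality asks for $x^*$ with $\mathrm{Gap}(x^*,u)\le0$ for all $u$. Equivalently,

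$$0\in Ax^*+\partial g(x^*).\tag{P}$$

We assume that a solution exists. A constant term in the operator can be absorbed into $g$. Bilinear saddle point problems with coupling matrix $B$ correspond to $A=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix}$.

We are given a set $\mathcal E$ of $m$ pairs outside which $A_{ij}=0$, and positive numbers $L_{ij}\ge\|A_{ij}\|$ for $(i,j)\in\mathcal E$. Sums over entries range over $\mathcal E$. We write $\lambda=(L_{ij})$ and $\|\lambda\|_p=(\sum L_{ij}^p)^{1/p}$. A zero block row of a monotone matrix forces a zero block column, so we may assume that every row meets $\mathcal E$. Hence $n\le m$.

A *query* is one product $A_{ij}v$ or $A_{ij}^\top v$. An *operation* is a query, a proximal step for one $g_i$, a linear combination of two block vectors, or a scalar operation. When the blocks are scalars and the proximal maps have closed forms, the number of operations is the arithmetic runtime, up to a constant factor.

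### 1.2 Main Result

Let $p_*=\sqrt3-1$, the positive root of $p^2+2p=2$, and define

$$\alpha(p)=\begin{cases}1-\dfrac1p+\dfrac1{p+2},&p_*\le p\le2,\\[2mm]\dfrac54-\dfrac1p,&2\le p\le\infty.\end{cases}$$

Thus $\alpha(p_*)=0$, $\alpha(1)=1/3$ and $\alpha(2)=3/4$. For $\gamma>0$ and any $p\ge p_*$, our method reduces the expected squared distance to $x^*$ by a factor $\epsilon$ using

$$O\left(\Big(m+\frac{m^{\alpha(p)}\|\lambda\|_p}{\gamma}\Big)\log\frac1\epsilon\right)\tag{1}$$

operations in expectation (Theorem 1 and Lemma 2). For $\gamma=0$, it reaches expected gap $\epsilon$ on a ball of radius $R$ that contains a solution using

$$O\left(m\log(2m)+\frac{m^{\alpha(p)}\|\lambda\|_pR^2}{\epsilon}\right)\tag{2}$$

operations in expectation (Corollary 1). All constants are absolute.

For every $p\ge p_*$, the leading terms of (1) and (2) are optimal in the worst case, up to a constant factor (Theorem 2). The lower bound counts only queries, holds for all randomized algorithms, and uses bilinear problems.

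The lower bound uses blocks of large dimension. With scalar blocks, $m$ queries reveal the whole matrix, so no query lower bound of this kind is possible. For scalar matrices our result is therefore a faster algorithm, together with a proof that a better exponent would have to exploit the small block size.

### 1.3 Related Work

The table lists the factor multiplying $1/\gamma$ or $R^2/\epsilon$ in the bounds for scalar entries. It ignores logarithms and differences in the allowed regularizers. The last column evaluates each bound on the bilinear problem whose square matrix $B$ has ones in its first row and first column and zeros elsewhere. The quantity $\Lambda$ is defined in Section 2.

| Method | Factor | Example |
|---|---|---|
| Full vector updates [18] | $m\lVert A\rVert$ | $m^{3/2}$ |
| Randomized extrapolation [12] | $\lVert\lambda\rVert_{1/2}$ | $m^2$ |
| Entrywise variance reduction [6] | $\sqrt m\,(\sum_j\lVert A_{:j}\rVert_1^2)^{1/2}$ | $m^{3/2}$ |
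| Primal-dual coordinate methods [1, 23] | $m\max_i\lVert B_{i:}\rVert_2$ | $m^{3/2}$ |
| This paper | $\Lambda=O(\min_p m^{\alpha(p)}\lVert\lambda\rVert_p)$ | $m$ |

The example shows that none of these earlier bounds is $O(\|\lambda\|_p)$ for any $p>2/3$. Section 5.3 shows that $\Lambda$ can be taken no larger than any of them, up to a constant.

Variance reduction for general monotone finite sums was developed in [20, 5, 2]. Under a mean-square Lipschitz condition, the optimal complexity for linear-span methods is known [14, 26]. For the entrywise decomposition, it gives the third row of the table. Combinations of coordinate sampling and variance reduction are studied in [12, 27].

Our method builds on the following ideas.

- The correction by $A^\top$ comes from the projection-contraction methods of He [15] and of Solodov and Tseng [22]. We apply it one row at a time, as in the randomized Kaczmarz method [24].
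- The table of past evaluations is that of SAGA [11], and two independent samples per iteration appear in [12].
- Pulling the iterate toward a stored point was used by Alacaoglu and Malitsky [2].
- Gupta and Sidford [13] evaluate large entries exactly and sample small ones for regression and eigenvector problems.
- The reduction in Section 3.3 is recursive regularization [3, 8, 17, 16].

The new ingredient is a stability condition that charges a column only for entries refreshed less often than their rows, together with sampling rates that exploit it.

The lower bound starts from the classical chain for linear operator equations [19]. Conditioning random matrices on past products is a standard way to handle arbitrary algorithms [4, 10, 21]. We let the chain branch over the walks in a graph, and count the walks that occur as subsequences of the query sequence.

## 2 An Entrywise Method with Capped Rates: Algorithm Description

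The method has a positive *rate* $\rho_i$ for each row and a positive rate $\nu_{ij}\le\rho_i$ for each entry. Rows and entries are used with frequencies proportional to their rates. An entry is *exact* if $\nu_{ij}=\rho_i$ and *stored* otherwise. The rates are *admissible* if

$$\sum_j\frac{L_{ij}^2}{\rho_i\nu_{ij}}\le1\quad\text{for every row }i,\tag{R}$$

$$\sum_{i:\,(i,j)\text{ stored}}\frac{L_{ij}^2}{\nu_{ij}^2}\le1\quad\text{for every column }j.\tag{C}$$

Their total is

$$\Lambda=\sum_i\rho_i+\sum_{i,j}\nu_{ij}.$$

Multiplying all rates by $t$ divides the sums in (R) and (C) by $t^2$.

Let $q_{ij}=\nu_{ij}/\rho_i$. A *sample of row $i$* is a random set $S$ of columns such that $\Pr(j\in S)=q_{ij}$ and, for all vectors $v_j$,

$$\mathbb E\Big\|\sum_{j\in S}\frac{v_j}{q_{ij}}-\sum_jv_j\Big\|^2\le\sum_{j:\,(i,j)\text{ stored}}\frac{\|v_j\|^2}{q_{ij}}.\tag{3}$$

Let $U_j$ denote the embedding of block $j$ into the whole space.

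**Algorithm 1.** The input is $x^0$, $\gamma>0$, admissible rates, and an iteration count $K$.

1. Replace every rate $t$ by $20t+\gamma$, and define $q_{ij}$ from the new rates. Set $c_{ij}=16L_{ij}^2/\nu_{ij}^2$ for stored entries and $c_{ij}=0$ for exact entries.
2. Set $x=x^0$, $w_{ij}=x_j^0$ and $\widetilde F_i=(Ax^0)_i$.
3. Repeat $K$ times:
   - Draw a row $i$ with probability proportional to $\rho_i$, and two independent samples $S,S'$ of that row.
   - Compute
   $$\widehat F=\widetilde F_i+\sum_{j\in S}\frac{A_{ij}(x_j-w_{ij})}{q_{ij}},\qquad\delta=\mathrm{prox}_{g_i/\rho_i}\big(x_i-\widehat F/\rho_i\big)-x_i.$$
   - Set
   $$x^+=x+U_i\delta+\sum_{j\in S'}\frac{U_jA_{ij}^\top\delta}{\nu_{ij}}+\sum_{j\in S}c_{ij}U_j(w_{ij}-x_j).\tag{4}$$
   - For each $j\in S$, add $A_{ij}(x_j-w_{ij})$ to $\widetilde F_i$ and then set $w_{ij}=x_j$. Finally set $x=x^+$.
4. Return $x$.

The algorithm maintains $\widetilde F_i=\sum_jA_{ij}w_{ij}$, so $\widehat F$ is an unbiased estimate of $(Ax)_i$. The first increment in (4) is a proximal coordinate step. The second corrects for the interaction between blocks. The third pays for the variance caused by the stored points.

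Exact entries contribute no variance to $\widehat F$, which is why they do not appear in (C). A column may therefore contain arbitrarily many large entries, provided that each is refreshed whenever its row is used.

**Implementation.** To sample row $i$, include all its exact entries. Pack its stored entries greedily into at most $1+2\sum_jq_{ij}$ groups, each of total probability at most one. Independently for each group, draw at most one entry, choosing $j$ with probability $q_{ij}$. The variance of a group is at most its second moment, which gives (3).

Alias tables [25] allow each draw in constant time after $O(m)$ preprocessing. An iteration on row $i$ thus takes $O(1+\sum_jq_{ij})$ operations in expectation. All updates are sparse.

## 3 Convergence Analysis

We first bound the cost in terms of $\Lambda$. We then choose the rates, and finally remove the assumption $\gamma>0$.

### 3.1 Potential Function and Main Convergence Result

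In this subsection, $\rho_i$ and $\nu_{ij}$ denote the rates after Step 1. That step preserves the set of exact entries, makes every rate at least $\gamma$, and reduces the sums in (R) and (C) to at most $1/400$. In particular,

$$\sum_ic_{ij}\le\frac1{25}\quad\text{for every }j.\tag{5}$$

Write $e=x-x^*$ and $d_{ij}=w_{ij}-x_j$, and define

$$\Psi=\|x-x^*\|^2+\sum_{i,j}c_{ij}\|w_{ij}-x_j^*\|^2.$$

Let $\Psi^+$ be its value after one iteration. Let $\mathbb E_i$ denote expectation over $S,S'$, given the past and the selected row $i$.

**Lemma 1.** For every row $i$,

$$\rho_i\,\mathbb E_i[\Psi^+-\Psi]\le-2\langle(Ae)_i,e_i\rangle-\frac{2\gamma}9\|e_i\|^2-\frac\gamma4\sum_jc_{ij}\|d_{ij}\|^2.$$

*Proof.* Let $h_1,h_2,h_3$ be the three increments in (4), in order. For $j\in S$, the table term of $\Psi$ changes by $c_{ij}(\|e_j\|^2-\|e_j+d_{ij}\|^2)$. The parts of these changes that are linear in $e$ cancel $2\langle h_3,e\rangle$. Therefore

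$$\Psi^+-\Psi=2\langle h_1+h_2,e\rangle+\|h_1+h_2+h_3\|^2-\sum_{j\in S}c_{ij}\|d_{ij}\|^2.\tag{6}$$

Put $\xi=\widehat F-(Ax)_i$ and $V=\sum_jq_{ij}c_{ij}\|d_{ij}\|^2$. The last sum in (6) has expectation $V$. By (3) and the definition of $c_{ij}$,

$$\mathbb E_i\xi=0,\qquad\frac{\mathbb E_i\|\xi\|^2}{\rho_i^2}\le\sum_{j:\,(i,j)\text{ stored}}\frac{L_{ij}^2\|d_{ij}\|^2}{\rho_i\nu_{ij}}=\frac V{16}.\tag{7}$$

We bound the first term of (6). The proximal step gives $-\rho_i\delta-\widehat F\in\partial g_i(x_i+\delta)$, and (P) gives $-(Ax^*)_i\in\partial g_i(x_i^*)$. By strong convexity,

$$\langle\rho_i\delta+(Ae)_i+\xi,\ e_i+\delta\rangle\le-\gamma\|e_i+\delta\|^2.\tag{8}$$

The sample $S'$ is independent of $\delta$, so

$$\mathbb E_i\langle h_1+h_2,e\rangle=\mathbb E_i\big[\langle\delta,e_i\rangle+\langle\delta,(Ae)_i\rangle/\rho_i\big].$$

Expand (8), use $-2\langle\xi,\delta\rangle/\rho_i\le\frac14\|\delta\|^2+4\|\xi\|^2/\rho_i^2$, and apply (7). This yields

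$$2\,\mathbb E_i\langle h_1+h_2,e\rangle\le-\frac74\mathbb E_i\|\delta\|^2-\frac2{\rho_i}\langle(Ae)_i,e_i\rangle-\frac{2\gamma}{\rho_i}\mathbb E_i\|e_i+\delta\|^2+\frac V4.\tag{9}$$

We turn to the second term of (6). The summands of $h_2$ lie in different blocks, as do those of $h_3$. Hence (R) and (5) give

$$\mathbb E_i\|h_2\|^2\le\frac1{400}\mathbb E_i\|\delta\|^2,\qquad\mathbb E_i\|h_3\|^2\le\frac V{25}.$$

By Cauchy–Schwarz, $\|h_1+h_2+h_3\|^2\le\frac54\|h_1\|^2+10\|h_2\|^2+10\|h_3\|^2$. Its expectation is therefore at most $\frac32\mathbb E_i\|\delta\|^2+V/2$. Combining this with (6) and (9),

$$\rho_i\mathbb E_i[\Psi^+-\Psi]\le-2\langle(Ae)_i,e_i\rangle-\mathbb E_i\Big[\frac{\rho_i}4\|\delta\|^2+2\gamma\|e_i+\delta\|^2\Big]-\frac{\rho_iV}4.$$

The lemma follows from $\rho_i\ge\gamma$, $\rho_iq_{ij}=\nu_{ij}\ge\gamma$ and $\frac14\|\delta\|^2+2\|e_i+\delta\|^2\ge\frac29\|e_i\|^2$. ∎

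**Theorem 1.** Let $\gamma>0$ and $\epsilon\in(0,1/2]$. Given admissible rates of total $\Lambda$, Algorithm 1 with a suitable $K$ returns $x$ satisfying

$$\mathbb E\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2,$$

using $O((m+\Lambda/\gamma)\log(1/\epsilon))$ operations in expectation.

*Proof.* Let $\rho=\sum_i\rho_i$. Sum Lemma 1 over $i$ and use $\langle Ae,e\rangle\ge0$. Conditionally on the past,

$$\rho\,\mathbb E[\Psi^+-\Psi]\le-\gamma\Big(\frac29\|e\|^2+\frac14\sum_{i,j}c_{ij}\|d_{ij}\|^2\Big).$$

By (5), $\Psi\le\frac{27}{25}\|e\|^2+2\sum c_{ij}\|d_{ij}\|^2$. Hence $\mathbb E\Psi^+\le(1-\gamma/(8\rho))\Psi$. Initially $\Psi\le2\|x^0-x^*\|^2$, so $K=\lceil8(\rho/\gamma)\ln(2/\epsilon)\rceil$ iterations suffice.

An iteration costs $O(1+\sum\nu_{ij}/\rho)$ in expectation, and $\rho+\sum\nu_{ij}\le20\Lambda+2m\gamma$. Initialization costs $O(m)$. ∎

### 3.2 Sampling Rates and Resulting Complexity

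A short calculation explains the exponent. Normalize $\sum L_{ij}^p=1$ with $p\le1$. Give each row its $\ell_p$ quasi-norm as its rate, and give an entry of size $L$ the rate $L^p$, capped at the rate of its row. A stored entry contributes $L^{2-2p}$ to (C). It is stored only if its row has rate above $L^p$, and at most $L^{-p^2}$ rows do. Since a column has at most one entry per row, we need $2-2p\ge p^2$.

The next lemma makes this argument precise for all entry sizes at once.

**Lemma 2.** For every $p\in[p_*,\infty]$, admissible rates with $\Lambda=O(m^{\alpha(p)}\|\lambda\|_p)$ can be computed in $O(m)$ operations.

*Proof.* The case $p>2$ follows from $p=2$, because $\|\lambda\|_2\le m^{1/2-1/p}\|\lambda\|_p$. Let $p\le2$, and write $\alpha=\alpha(p)\ge0$ and $M=2m$.

Increase each $L_{ij}^p$ by $\|\lambda\|_p^p/m$. This multiplies $\|\lambda\|_p$ by $2^{1/p}<3$, and rates admissible for the larger values are admissible for the original ones. By homogeneity, we may then assume that the numbers $\omega_{ij}=L_{ij}^p$ satisfy

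$$\sum\omega_{ij}=1,\qquad\omega_{ij}\ge1/M.$$

Define

$$\theta_{ij}=M^\alpha\omega_{ij},\qquad r_i=\Big(\sum_j\omega_{ij}\Big)^{1/p},\qquad s_i=\sum_j\frac{L_{ij}^2}{\theta_{ij}},$$

and take

$$\rho_i=\max\{r_i,s_i\},\qquad\nu_{ij}=\min\{\theta_{ij},\rho_i\}.$$

Since $p(1-\alpha)=2/(p+2)$, we have $\theta_{ij}\ge\omega_{ij}^{1-\alpha}=L_{ij}^{2/(p+2)}$. Consequently,

$$L_{ij}\le\theta_{ij},\qquad L_{ij}^2/\theta_{ij}^2\le\theta_{ij}^p.\tag{10}$$

*Rows.* As $p\le2$, we have $\sum_jL_{ij}^2\le r_i^2$. The sum in (R) is thus at most $r_i^2/\rho_i^2+s_i/\rho_i\le2$.

*Columns.* Fix $j$. A stored entry has $\nu_{ij}=\theta_{ij}<\rho_i$. By (10), the rows with $\rho_i=r_i$ contribute at most $\sum_ir_i^p=1$ to (C). If $p\le1$, these are all the rows, because $s_i\le\sum_jL_{ij}\le r_i$.

If $p>1$, each remaining row contributes at most $s_iL_{ij}^2/\theta_{ij}^3$. From $\omega_{ij}\ge1/M$,

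$$\frac{L_{ij}^2}{\theta_{ij}^3}=M^{-3\alpha}\omega_{ij}^{2/p-3}\le M^{3-2/p-3\alpha},\qquad\sum_is_i=M^{-\alpha}\sum_{i,k}\omega_{ik}\,\omega_{ik}^{2/p-2}\le M^{2-2/p-\alpha}.$$

The product of these bounds is $M^{1-4/(p+2)}\le1$. So the sum in (C) is at most $2$.

*Total.* We have $\sum\nu_{ij}\le M^\alpha$, and (10) gives $\sum s_i\le\sum L_{ij}\le M^\alpha$. If $p\le1$, then $\sum r_i\le\sum r_i^p=1$. If $p>1$, then $\sum r_i\le\sum L_{ij}\le M^\alpha$. The total is at most $3M^\alpha$, and multiplying all rates by $\sqrt2$ makes them admissible. ∎

Theorem 1 and Lemma 2 prove (1).

### 3.3 Problems Without Strong Convexity

**Corollary 1.** Let $\gamma\ge0$ and $\|x^0-x^*\|\le R$. Given admissible rates of total $\Lambda$, one can compute $x\in\mathrm{dom}\,g$ with

$$\mathbb E\sup_{\|u-x^0\|\le R}\mathrm{Gap}(x,u)\le\epsilon$$

using $O(m\log(2m)+\Lambda R^2/\epsilon)$ operations in expectation.

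*Proof.* Write $\|\cdot\|_{L^2}$ for the root mean square norm. Set

$$\gamma_0=\frac\epsilon{48R^2},\qquad\gamma_s=2^s\gamma_0,\qquad\ell=\Lambda+\gamma_0,\qquad J=\lceil\log_4(\ell/\gamma_0)\rceil.$$

Condition (R) implies $\rho_i^2\ge\sum_jL_{ij}^2$, so $\ell\ge\|\lambda\|_2\ge\|A\|$.

Let $G_{-1}=A+\partial g$ and $u^{-1}=x^*$. For $s=0,\dots,J$, let $u^s$ be the zero of

$$G_s=G_{s-1}+\gamma_s(\,\cdot-x^s).$$

Obtain $x^{s+1}$ by applying Theorem 1 to $G_s$, starting from $x^s$, with accuracy $1/16$. The added quadratics are separable and do not change the cost of a proximal step.

Monotonicity of $G_{s-1}$ gives $\langle x^s-u^s,u^s-u^{s-1}\rangle\ge0$, and hence

$$\|x^s-u^s\|^2+\|u^s-u^{s-1}\|^2\le\|x^s-u^{s-1}\|^2.$$

By induction, each of these three distances has $L^2$ norm at most $4^{-s}R$. Thus $\|u^J-x^s\|_{L^2}\le\frac43\,4^{-s}R$ for $s\le J$. The vector $v^*=\sum_{s=0}^J\gamma_s(x^s-u^J)$ belongs to $G_{-1}(u^J)$, and

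$$\|v^*\|_{L^2}\le3\gamma_0R,\qquad\|x^{J+1}-u^J\|_{L^2}\le\frac{\gamma_0R}{4\ell}.$$

Output $x=\mathrm{prox}_{g/\ell}(x^{J+1}-Ax^{J+1}/\ell)$. Since $u^J=\mathrm{prox}_{g/\ell}(u^J-(Au^J-v^*)/\ell)$, nonexpansiveness gives

$$\|x-u^J\|\le2\|x^{J+1}-u^J\|+\|v^*\|/\ell.$$

It follows that $\|x-x^{J+1}\|_{L^2}\le4\gamma_0R/\ell$ and $\|x-x^0\|_{L^2}\le5R$.

The vector $v=(\ell I-A)(x^{J+1}-x)$ belongs to $Ax+\partial g(x)$, and $\|v\|_{L^2}\le8\gamma_0R$. Monotonicity and convexity give $\mathrm{Gap}(x,u)\le\langle v,x-u\rangle$. By Cauchy–Schwarz, the expected supremum is at most $8\gamma_0R\cdot6R=\epsilon$.

The cost is $O(\sum_s(m+\Lambda/\gamma_s))=O(m\log(2+X)+X)$, where $X=\Lambda/\gamma_0$. Finally, $m\ln(2+X)\le m\ln(2m)+X$. ∎

Together with Lemma 2, this proves (2).

## 4 A Matching Lower Bound

The algorithm now knows $g$, $\mathcal E$ and $\lambda$. It may perform arbitrary computation between queries and output any point.

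### 4.1 Construction

Take four disjoint sets of block indices $V_0,\dots,V_3$, of sizes $n_0,\dots,n_3$. Subscripts of $V$ and $n$ are read modulo four. Fix $\gamma\in(0,1/8]$ and integers $Q\ge1$ and $D>2Q$. Set

$$s=\Big\lceil\frac{12Q}{n_0n_1}\Big\rceil,\qquad T=8s-1,\qquad D_0=D,\qquad D_{t+1}=n_tD_t.$$

For $0\le t\le T$, *level* $t$ consists of one copy of $\mathbb R^{D_t}$ for each index in $V_t$. The whole space is the orthogonal sum of the levels, and block $i$ collects all copies that belong to $i$. Each copy at level $t+1$ is divided into $n_t$ *slots* of dimension $D_t$, indexed by $V_t$.

For $t<T$, $j\in V_t$ and $i\in V_{t+1}$, draw an independent Haar orthogonal matrix $O_{t,i,j}$ of order $D_t$. Define a linear map $W$ that takes level $t$ to level $t+1$ as follows. If the input has value $x_j$ in the copy of $j$, then the output has value

$$n_{t+1}^{-1/2}\,O_{t,i,j}\,x_j$$

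in slot $j$ of the copy of $i$. Let $W$ vanish on level $T$. On every other level, $W$ is an isometry.

Set $A=W^\top-W$. Its nonzero entries join consecutive sets, and those between $V_t$ and $V_{t+1}$ have norm $n_{t+1}^{-1/2}$. The problem is bilinear, with $V_0\cup V_2$ on one side and $V_1\cup V_3$ on the other.

Fix a unit vector $f\in\mathbb R^D$. Let $v_0$ equal $f/\sqrt{n_0}$ in every copy at level $0$, and put $v_t=W^tv_0$. Let $r\in(0,1)$ solve $r^2+\gamma r=1$, and let $P_T$ be the projection onto level $T$. Define the separable function

$$g(x)=\frac\gamma2\|x\|^2+\frac r2\|P_Tx\|^2-\langle v_0,x\rangle.$$

The vectors $v_0,\dots,v_T$ are orthonormal, and $Av_t=v_{t-1}-v_{t+1}$ with $v_{-1}=v_{T+1}=0$. Substitution into (P) shows that

$$x^*=\sum_{t=0}^Tr^{t+1}v_t.\tag{11}$$

In particular, $\|x^*\|$ is not random. Also $\gamma=1/r-r\ge2\ln(1/r)$, so $r\ge e^{-\gamma/2}$.

### 4.2 What the Queries Reveal

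**Lemma 3.** Consider any algorithm that makes at most $2Q$ queries. Let $\mathcal F$ be generated by its random seed and the answers. If $D$ exceeds a threshold depending only on $Q,n_0,\dots,n_3$, then there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1/20$ such that

$$\big\|\mathbb E[v_t\mid\mathcal F]\big\|^2\le\frac12+\zeta\qquad(4s\le t\le T).$$

*Proof.* **Probes.** A query amounts to at most one product with a matrix $O_{t,i,j}$ or its transpose for each $t$. Call these products *probes*. Order them by query and, within a query, by *decreasing* level.

Subtract from each probe its already known part, discard it if nothing remains, and normalize. A probe $\tau$ of a matrix $O$ then produces unit vectors $a_\tau,b_\tau$ with $Oa_\tau=b_\tau$. They are orthogonal to the corresponding vectors from earlier probes of $O$. The probe is *forward* if $b_\tau$ is the answer, and *backward* if $a_\tau$ is the answer.

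By induction and invariance of Haar measure, the matrices remain independent given the history. Each is uniform among the orthogonal matrices consistent with its probes. Consequently, each answer is uniform on the unit sphere of a subspace of dimension at least $D-2Q$, and

$$\mathbb E[O\mid\mathcal F]=\sum_{\tau\text{ probe of }O}b_\tau a_\tau^\top.\tag{12}$$

**Walks.** A walk is a sequence $\pi=(i_0,\dots,i_t)$ with $i_l\in V_l$. There are $N_t=n_0n_1\cdots n_t$ walks. Write $O_l=O_{l,i_{l+1},i_l}$, and let $E_l$ be the embedding into slot $i_l$. Define

$$f_\pi=E_{t-1}O_{t-1}\cdots E_0O_0f,$$

placed in the copy of $i_t$ at level $t$. Then $v_t=N_t^{-1/2}\sum_\pi f_\pi$.

The vectors $f_\pi$ are orthonormal, by induction on $t$. If two walks differ in one of their last two indices, their vectors lie in different copies or different slots. Otherwise, their vectors are images of orthogonal vectors under the same isometry.

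Call a walk *covered* if its $s$ pairs $\{i_{4l},i_{4l+1}\}$, $0\le l<s$, form a subsequence of the list of queried pairs. For a uniformly random walk, these pairs are independent and uniform among $n_0n_1$ possibilities. The fraction of covered walks is therefore at most

$$\binom{2Q}s(n_0n_1)^{-s}\le\Big(\frac{2eQ}{s\,n_0n_1}\Big)^s\le\frac12.$$

The set of covered walks is $\mathcal F$-measurable. By orthonormality and Jensen's inequality, these walks contribute a vector of norm at most $1/\sqrt2$ to $\mathbb E[v_t\mid\mathcal F]$.

**Uncovered walks.** By conditional independence and (12),

$$\mathbb E[f_\pi\mid\mathcal F]=\sum_{\tau_0,\dots,\tau_{t-1}}\langle a_{\tau_0},f\rangle\Big(\prod_{l=1}^{t-1}\langle a_{\tau_l},E_{l-1}b_{\tau_{l-1}}\rangle\Big)E_{t-1}b_{\tau_{t-1}},\tag{13}$$

where $\tau_l$ ranges over the probes of $O_l$. There are at most $(2Q)^t$ terms, and each scalar factor has absolute value at most one.

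Call $\langle a_\tau,f\rangle$ *accidental* if $\tau$ is backward. Call $\langle a_{\tau'},Eb_\tau\rangle$ accidental if $\tau'$ is the later probe and is backward, or if $\tau$ is the later probe and is forward. In each case, a fresh answer is paired with a previously determined vector of norm at most one. The factor thus has second moment at most $1/(D-2Q)$.

There are at most $2QT$ probes. Hence the largest absolute value $\eta$ of an accidental factor satisfies

$$\mathbb E\eta^2\le\frac{(2QT+1)^2}{D-2Q}.\tag{14}$$

Suppose a term of (13) has no accidental factor. Then $\tau_0$ is forward. If $\tau_{l-1}$ is forward, then $\tau_l$ must come later, and so it must also be forward. The probes $\tau_0,\tau_1,\dots$ therefore occur in this order. Their levels increase, so they belong to distinct queries, and the walk is covered.

Every uncovered walk thus has $\|\mathbb E[f_\pi\mid\mathcal F]\|\le(2Q)^T\eta$. Altogether,

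$$\|\mathbb E[v_t\mid\mathcal F]\|\le1/\sqrt2+\beta,\qquad\beta=\sqrt{N_T}\,(2Q)^T\eta.$$

Take $\zeta=\sqrt2\beta+\beta^2$. By (14), $\mathbb E\zeta\to0$ as $D\to\infty$, uniformly over algorithms. ∎

### 4.3 Resulting Complexity

**Theorem 2.** There is an absolute constant $C$ with the following property. For every $p\in[p_*,\infty]$, there are supports $\mathcal E$ of arbitrarily large size $m$, with magnitudes $\lambda$, such that for every $\gamma\in(0,1/8]$ and integer $Q\ge1$, there is a distribution of bilinear instances of (P) on which every randomized algorithm making at most $Q$ queries in expectation satisfies

$$\mathbb E\|x-x^*\|^2\ge\frac1{20}\exp\Big(-\frac{C\gamma Q}{m^{\alpha(p)}\|\lambda\|_p}\Big)\|x^*\|^2.$$

*Proof.* Use the construction above with $D$ as in Lemma 3, and apply the lemma to the first $2Q$ queries. The event that the algorithm stops within these queries is $\mathcal F$-measurable and has probability at least $1/2$. On this event the output is $\mathcal F$-measurable. The levels are fixed orthogonal subspaces, so (11) gives

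$$\mathbb E\big[\|x-x^*\|^2\mid\mathcal F\big]\ge\sum_{t=4s}^{T}r^{2t+2}\big(1-\|\mathbb E[v_t\mid\mathcal F]\|^2\big)\ge\Big(\frac12-\zeta\Big)\frac{r^{8s}}{1+r^{8s}}\|x^*\|^2.$$

Take expectations, and use $r\ge e^{-\gamma/2}$, $s\le1+12Q/(n_0n_1)$ and $\gamma\le1/8$:

$$\mathbb E\|x-x^*\|^2\ge\frac{r^{8s}}{10}\|x^*\|^2\ge\frac1{20}\exp\Big(-\frac{48\gamma Q}{n_0n_1}\Big)\|x^*\|^2.$$

It remains to choose sizes with $m^{\alpha}\|\lambda\|_p=O(n_0n_1)$, where $\alpha=\alpha(p)$. Let $N$ be any positive integer.

For $p\le2$, take $(n_0,n_1,n_2,n_3)=(k,N,1,1)$ with $k=\lceil N^{p/2}\rceil\le N$. Then

$$m=2(kN+N+1+k)\le8kN,\qquad\|\lambda\|_p^p=2\big(kN^{1-p/2}+N+1+k^{1-p/2}\big)\le10N.$$

Since $N^{1/p}=(N^{1+p/2})^{1-\alpha}\le(kN)^{1-\alpha}$, we obtain $m^\alpha\|\lambda\|_p=O(kN)$.

For $p\ge2$, take all four sizes equal to $N$. Then $m=8N^2$, every entry has norm $N^{-1/2}$, and $m^\alpha\|\lambda\|_p=m^{5/4}N^{-1/2}=O(N^2)$. ∎

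With $x^0=0$ and $\epsilon\le1/40$, Theorem 2 gives the lower bound $\Omega(m^{\alpha(p)}\|\lambda\|_p\gamma^{-1}\log(1/\epsilon))$, which matches the leading term of (1). Since $\gamma$ may tend to zero with $m$ fixed, no additive term depending only on $m$ can compensate for a larger exponent.

For (2), take $R=\|x^*\|$ and note that $\mathrm{Gap}(x,x^*)\ge\frac\gamma2\|x-x^*\|^2$. Reaching expected gap $\epsilon=\gamma R^2/80$ therefore requires $\Omega(m^{\alpha(p)}\|\lambda\|_pR^2/\epsilon)$ queries.

The critical instance combines two main entry sizes: $kN$ weak entries of size $N^{-1/2}$, and about $N$ strong entries of size one. The strong entries make the blocks in $V_1$ change quickly, which forces frequent use of all the weak entries. By contrast, when all magnitudes are equal, the case $p=\infty$ of Lemma 2 gives the better factor $\|\lambda\|_{4/5}$.

## 5 Examples

In this section all blocks are scalars, and $B\in\mathbb R^{N\times d}$ has no zero row or column. The associated matrix $A$ has $m=2\,\mathrm{nnz}(B)$ entries.

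### 5.1 Least Absolute Deviation

Consider $\min_z\|Bz-b\|_1$, with a minimizer $z^*$ satisfying $\|z^*\|\le R$. The runtime stated in [12] is

$$O\big(m+\|\mathrm{vec}B\|_{1/2}(N+R^2)/\epsilon\big).$$

We can raise the exponent to $\sqrt3-1$. Alternatively, we can remove the dependence on $N$ while still keeping an exponent above $1/2$.

**Corollary 2.** Let $p_1=(\sqrt{17}-3)/2\approx0.562$. Expected objective error $\epsilon$ can be reached in expected time

$$O\Big(m\log(2m)+\frac R\epsilon\min\Big\{\sqrt N\,\|\mathrm{vec}B\|_{\sqrt3-1},\ \|\mathrm{vec}B\|_{p_1}\Big\}\Big).$$

*Proof.* By rescaling $B$, assume $R=1$. For a positive probability vector $\sigma$,

$$\|Bz-b\|_1=\max_{|y_i|\le\sqrt{\sigma_i}}\ \sum_i\frac{y_i(Bz-b)_i}{\sqrt{\sigma_i}}.$$

This is an instance of (P) in which $B_{ij}$ gives two entries of size $L_{ij}=|B_{ij}|/\sqrt{\sigma_i}$. Every feasible $y$ has norm at most one. The objective error is at most the gap against $(z^*,y)$, where $y$ is a best response to the output. Corollary 1, with radius $\sqrt2$, thus gives time $O(m\log(2m)+\Lambda/\epsilon)$.

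Uniform $\sigma$ and Lemma 2 give the first bound. For the second, write $p=p_1$, so that $2/p=p+3$. By homogeneity of the rates, assume that the numbers $\theta_{ij}=|B_{ij}|^p$ sum to one. Take $\sigma_i=\sum_j\theta_{ij}$. Then

$$\frac{L_{ij}^2}{\theta_{ij}^2}=\frac{\theta_{ij}^{p+1}}{\sigma_i},\qquad\sum_j\frac{L_{ij}^2}{\theta_{ij}^2}\le1.\tag{15}$$

In particular, $L_{ij}\le\theta_{ij}$.

Give each row of $A$ the sum of its magnitudes as its rate. Give each entry the rate $\theta_{ij}$, capped at its row rate. Every entry rate is at least $L_{ij}$, so (R) holds. The total is at most $4$, and (15) gives (C) for the column of each $y_i$.

For the column of $z_j$, note that the row of $y_i$ has rate at most $\sigma_i^{1/p-1/2}=\sigma_i^{(p+2)/2}$. A stored entry in that row therefore satisfies

$$\theta_{ij}^{p+1}\le\sigma_i^{(p+1)(p+2)/2}=\sigma_i^2.$$

By (15), the sum in (C) is at most $\sum_i\sigma_i=1$. ∎

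### 5.2 Regularized Linear Models

Consider

$$\min_z\ \sum_i\phi_i((Bz)_i)+\sum_j\psi_j(z_j),$$

where each $\phi_i$ is convex and $1$-smooth, each $\psi_j$ is $\mu$-strongly convex, and their proximal maps take constant time. Ridge regression and the elastic net are examples.

Dualize the losses, and use the variables $\mu^{1/4}z$ and $\mu^{-1/4}y$. This leaves $B$ unchanged and gives $\gamma=\sqrt\mu$. By (1), the expected squared distance to the saddle point in these variables falls by a factor $\epsilon$ in expected time

$$O\left(\Big(m+\frac{\min\{\|\mathrm{vec}B\|_{\sqrt3-1},\ m^{1/3}\|\mathrm{vec}B\|_1,\ m^{3/4}\|B\|_F\}}{\sqrt\mu}\Big)\log\frac1\epsilon\right).$$

No bound on the number of entries in a row or column is needed.

### 5.3 Rates Adapted to the Matrix

Theorem 1 accepts any admissible rates. The following choices justify the comparisons in Section 1.3.

- **Full vector updates.** Make every entry exact, with $\rho_i=\|A_{i:}\|_2$. Then (R) holds, (C) is empty, and $\Lambda\le2m\|A\|$.

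- **Entrywise variance reduction.** Take $\rho_i=\|A_{i:}\|_1$ and $\nu_{ij}=\min\{\rho_i,(|A_{ij}|\,\|A_{:j}\|_1)^{1/2}\}$. Since $\nu_{ij}\ge|A_{ij}|$, (R) holds. A stored entry contributes $|A_{ij}|/\|A_{:j}\|_1$ to (C). By Cauchy–Schwarz, $\Lambda\le2\sqrt m\,(\sum_j\|A_{:j}\|_1^2)^{1/2}$.

- **Primal-dual coordinate methods.** As in row sampling methods [7, 9], give the row of $y_i$, and both entries arising from each $B_{ij}$, the rate $\|B_{i:}\|_2$. Give each primal row the sum of its entry rates. The dual rows are exact, and each dual column has sum at most one in (C). Condition (R) also holds, and $\Lambda\le4\sum_i\mathrm{nnz}(B_{i:})\|B_{i:}\|_2$.

- **The example in the table.** Give every entry rate $\sqrt2$, and every row the sum of its entry rates. Only two rows contain stored entries, so the rates are admissible and $\Lambda=O(m)$.

## 6 Conclusion

For linear monotone variational inequalities with separable regularizers, the best entrywise exponent that holds for all block dimensions is $\sqrt3-1$. Above this exponent, the optimal additional factor is $m^{\alpha(p)}$. The upper and lower bounds reflect the same constraint: a small entry needs frequent attention only when it meets a quickly changing block, and an entrywise quasi-norm limits the number of such blocks.

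Three questions remain. Our lower bound concerns the worst arrangement of the entries, and we do not characterize the complexity of each fixed arrangement. For scalar entries, methods that use fast linear algebra might have a better exponent. Finally, our correction step uses $A^\top$, and we do not know whether $\sqrt3-1$ is attainable for nonlinear monotone operators of the form $F_i(x)=\sum_jF_{ij}(x_j)$.
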